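\documentclass[a4paper,10pt]{article}
\usepackage[a4paper,top=1.2in,bottom=1.2in,left=0.85in,right=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lc}{\lambda_{\mathrm c}}
\newcommand{\lf}{\lambda_{\mathrm f}}
\newcommand{\Nc}{N_{\mathrm c}}
\title{\Large The Complexity Of The Unadjusted Langevin Algorithm\\ At Non-Smooth Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how the dimension $d$ affects the subgradient unadjusted Langevin algorithm when it minimizes a semi-convex potential whose only obstacles are strict saddle points. For smooth potentials, polylogarithmically many iterations are known to suffice. Without smoothness the answer is $d^3$, up to logarithms. We give a schedule of stepsizes and temperatures that attains this bound with no proximal map and no inner loop. We then construct a potential with a single saddle on which no schedule does better, even if it is chosen adaptively and with full knowledge of the potential. If the stepsize and temperature are held constant, exponentially many iterations can be necessary, however they are tuned. Methods based on the Moreau--Yosida envelope need only about $d$ subgradients on the same problems, so in optimization there is a provable price for avoiding smoothing.
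\end{abstract}

\section{Introduction}
Langevin algorithms are used to sample from a density $\pi_\beta\propto e^{-\beta u}$ on $\R^d$ and, when the inverse temperature $\beta$ is large, to minimize the potential $u$. They discretize the equation
\[
dZ_t=-\nabla u(Z_t)\,dt+\sqrt{2\beta^{-1}}\,dB_t .
\]
Robust losses and sparsity penalties lead to potentials with kinks. Johnston, Lytras, Makras and Sabanis \cite{JLMS} showed that for semi-convex potentials one may replace the gradient by a subgradient and dispense with smoothing. For the resulting algorithm, SG-ULA, they proved Wasserstein bounds and deduced a bound on the excess risk.

Their excess risk bound is informative only when $\beta$ is at least of order $d$, and its constants are exponential in $\beta$. Such a cost is to be expected when $u$ has deep spurious local minima. Many non-convex problems in statistics have none: each critical point is either a global minimizer or a saddle with a direction of negative curvature. On smooth problems of this kind, the Langevin algorithm with constant parameters needs a number of iterations that is only polylogarithmic in $d$ \cite{Jin21}. This raises a first question.

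\medskip
\noindent{\it Does SG-ULA minimize a non-smooth potential in polynomial time when strict saddles are the only obstacles?}
\medskip

\noindent We show that the answer is no for constant parameters, and yes for a schedule with isolated pulses of high temperature. Since the appeal of SG-ULA is that it avoids the Moreau--Yosida envelope, there is a second question.

\medskip
\noindent{\it With the best possible schedule, what is the cost of doing without smoothing?}
\medskip

\noindent We prove that, for fixed accuracy, the optimal worst-case number of iterations satisfies
\[
d^3/\log^7 d\ \le\ N\ \le\ C\,d^3\log^{29}d .
\]

\subsection{Related Literature}
\subsubsection{Langevin algorithms for non-smooth potentials}
The smoothing approach is represented by MYULA \cite{DMP}. Subgradient schemes were analysed for convex potentials in \cite{DMM,Lehec} and for semi-convex ones in \cite{JLMS}. Lytras, Makras and Sabanis \cite{LMS} allow superlinear growth and improve the $W_2$ rate. Following \cite{RRT}, the excess risk bounds of \cite{JLMS,LMS} are derived from sampling bounds. They are exponential in $\beta$ unless a condition of Polyak--\L{}ojasiewicz type is added.

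\subsubsection{Saddle points of smooth potentials}
Noisy gradient descent escapes strict saddles in polynomial time \cite{Ge}, and in fact with polylogarithmic dependence on $d$ \cite{Jin17,Jin21}. Hitting times for Langevin algorithms are studied in \cite{ZLC,CDT}. Without noise, gradient descent can need exponential time to pass a long chain of saddles \cite{Du}. Our lower bounds allow noise and use a single saddle.

\subsubsection{Saddle points of non-smooth potentials}
\noindent{\bf (A) Methods based on the envelope.} Davis and Drusvyatskiy \cite{DD22} introduced active strict saddles and proved that proximal methods avoid them. Rates for perturbed proximal methods appear in \cite{Huang}. The closest work to ours is that of Davis, D\'iaz and Drusvyatskiy \cite{DDD}, from which we take both our regularity assumption and our notion of second-order stationarity. They run perturbed gradient descent on the envelope and approximate each gradient by an inner loop. A Goldstein-type notion of second-order stationarity is proposed in \cite{GuanSo}.

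\smallskip
\noindent{\bf (B) Subgradient methods.} Bianchi, Hachem and Schechtman \cite{BHS} and Davis, Drusvyatskiy and Jiang \cite{DDJ} proved that the noisy subgradient method almost surely does not converge to an active strict saddle. These results are asymptotic. They also assume a Verdier condition, which requires tangential derivatives to change at most linearly with the distance to the active manifold. Beyond semi-convexity, noisy subgradient methods can converge to non-minimizers \cite{Li,LiHu}.

\begin{table}[ht]
\caption{Dependence on $d$ of the cost of escaping strict saddles, at fixed accuracy.}\label{tab:comp}
\centering\small
\begin{tabular}{lllll}
\toprule
 & Method & Potential & Oracle & Calls\\
\midrule
\cite{Jin21} & ULA, constant parameters & smooth & gradient & $\mathrm{polylog}(d)$\\
\cite{DDD} & descent on the envelope & semi-convex & proximal map & $\mathrm{polylog}(d)$\\
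\cite{DDD} & the same, with an inner loop & semi-convex & subgradient & $\tilde O(d)$\\
\cite{BHS,DDJ} & noisy subgradient method & Verdier condition & subgradient & no rate\\
Theorem \ref{thm:exp} & SG-ULA, constant parameters & semi-convex & subgradient & $e^{\Omega(d)}$\\
Theorems \ref{thm:up}, \ref{thm:low} & SG-ULA, best schedule & semi-convex & subgradient & $\tilde\Theta(d^3)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Summary of contributions and comparison with literature}
\begin{itemize}
\item SG-ULA with a pulsed temperature finds a second-order stationary point in $\tilde O(d^3)$ iterations. We assume neither an active manifold nor a Verdier condition. To our knowledge this is the first polynomial bound under the assumption of \cite{DDD} for a subgradient method that solves no proximal subproblems.
\item The exponent $3$ cannot be improved by any rule for choosing stepsizes and temperatures.
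\item With constant parameters, the exponential dependence in the optimization guarantee of \cite{JLMS} is real, even when every local minimizer is global.
\end{itemize}
Table \ref{tab:comp} compares these results with earlier ones. The lower bounds are worst-case statements for large $d$. They concern the Langevin recursion, and not arbitrary algorithms with access to subgradients.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, $a_+=\max\{a,0\}$ and $u_*=\min u$. The letter $C$ and the symbol $O(\cdot)$ denote constants that depend only on the constants in the assumptions, and never on $d$, $\epsilon$ or $\delta$. The symbols $\tilde O$ and $\tilde\Theta$ also hide logarithms.

\section{The Non-Convex Setting}
\subsection{Subgradients and the Moreau--Yosida envelope}
A function $u:\R^d\to\R$ is $K$-semi-convex if $u+\frac K2|\cdot|^2$ is convex. Its subdifferential $\partial u(x)$ consists of the vectors $q$ such that
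\begin{equation}\label{eq:sub}
u(x')\ge u(x)+\langle q,x'-x\rangle-\tfrac K2|x'-x|^2\quad\text{for all }x'.
\end{equation}
In particular,
\begin{equation}\label{eq:mono}
\langle q-q',x-x'\rangle\ge-K|x-x'|^2,\qquad q\in\partial u(x),\ q'\in\partial u(x').
\end{equation}
Fix $\gamma>0$ with $\gamma K\le1/2$. The envelope is $u_\gamma(z)=\min_x\{u(x)+|x-z|^2/(2\gamma)\}$, and we denote the minimizer by $P(z)$. We use the following standard facts, see \cite{DD19,DD22}. The envelope satisfies $u_*\le u_\gamma\le u$. Its gradient $\nabla u_\gamma(z)=(z-P(z))/\gamma$ is $\gamma^{-1}$-Lipschitz. Moreover,
\begin{equation}\label{eq:minty}
q\in\partial u(x)\iff x=P(z)\text{ and }q=\nabla u_\gamma(z),\quad\text{where }z=x+\gamma q.
\end{equation}
The envelope enters our analysis, but the algorithm never evaluates it.

\begin{definition}[\cite{DDD}]
A point $x$ is an $\epsilon$-second-order point if $|\nabla u_\gamma(x)|\le\epsilon$ and $\nabla^2u_\gamma(x)\succeq-\sqrt\epsilon\,\mathrm{Id}$.
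\end{definition}

\subsection{Assumptions}
We refer to the assumptions as A1--A6. The first four are those of \cite{JLMS}.
\begin{assumption}
There are $m,L>0$ such that $|q|\le m+L|x|$ whenever $q\in\partial u(x)$.
\end{assumption}
\begin{assumption}
There are $\mu,R>0$ such that $\langle q-q',x-x'\rangle\ge\mu|x-x'|^2$ whenever $q\in\partial u(x)$, $q'\in\partial u(x')$ and $|x-x'|\ge R$.
\end{assumption}
\begin{assumption}
The initial condition satisfies $\E|\theta_0|^2\le M_0$.
\end{assumption}
\begin{assumption}
The potential is $K$-semi-convex.
\end{assumption}
\noindent Taking $x'=0$ in A2 and using A1 gives
\begin{equation}\label{eq:diss}
\langle q,x\rangle\ge\tfrac\mu2|x|^2-C,\qquad q\in\partial u(x).
\end{equation}
Hence the minimizers lie in $B(0,C)$, and $u(x)-u_*\le C(1+|x|^2)$. The next assumption is that of \cite{DDD}.
\begin{assumption}
There are $\epsilon_0\in(0,1]$ and $\rho>0$ such that $u_\gamma$ has a $\rho$-Lipschitz Hessian on $B(x,\epsilon_0)$ whenever $|\nabla u_\gamma(x)|\le\epsilon_0$.
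\end{assumption}
\noindent This allows $u$ to be non-differentiable at all of its critical points. The last assumption is needed only to pass from stationarity to excess risk.
\begin{assumption}
There is $C_*>0$ such that, for $\epsilon\le\epsilon_0$, every $\epsilon$-second-order point is within distance $C_*\epsilon$ of a global minimizer.
\end{assumption}

\section{Main Results}
Let $h(x)\in\partial u(x)$ be a measurable selection and let $(\xi_n)$ be independent standard Gaussian vectors, independent of $\theta_0$. We study
\begin{equation}\label{eq:ula}
\text{\bf (SG-ULA)}\qquad\theta_{n+1}=\theta_n-\lambda_nh(\theta_n)+\sigma_n\xi_{n+1},\qquad\sigma_n=\sqrt{2\lambda_n/\beta_n},
\end{equation}
with $\lambda_n,\beta_n\in(0,\infty)$. A schedule $(\lambda_n,\beta_n)$ is \emph{adapted} if there is a filtration such that $\theta_n,\lambda_n,\beta_n$ are $\mathcal F_n$-measurable and $\xi_{n+1}$ is independent of $\mathcal F_n$. This covers annealing, cyclical schedules, Polyak stepsizes and exact line search.

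Our upper bound uses a \emph{pulsed schedule}, which is drawn before the run. It repeats a round with four stages:
\begin{enumerate}
\item[(a)] a random number of coarse steps at low temperature, which bring the iterate near a critical point;
\item[(b)] a short run of fine steps at low temperature;
\item[(c)] a single fine step at a much higher temperature, called the pulse;
\item[(d)] a longer run of fine steps at low temperature.
\end{enumerate}
The algorithm stops at the end of stage (a) of a uniformly chosen round. Up to logarithms and powers of the accuracy, the coarse stepsize is $d^{-3/2}$, the fine stepsize is $d^{-3}$, and the pulse moves the iterate by $d^{-1}$. The exact values are in Table \ref{tab:par}.

\subsection{Theoretical Guarantees}
\begin{theorem}\label{thm:up}
Let A1--A5 hold, and let $\epsilon\in(0,\epsilon_0]$ and $\delta\in(0,1/2]$. There is a pulsed schedule, depending only on $d,\epsilon,\delta$ and the constants in the assumptions, which stops after
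\[
N\le C\,d^3\,\epsilon^{-8}\delta^{-10}\log^{29}\!\big(d/(\delta\epsilon)\big)
\]
iterations, and for which $\theta_N$ is an $\epsilon$-second-order point with probability at least $1-\delta$.
\end{theorem}
\begin{proof}See Appendix \ref{app:proofs}.\end{proof}

\noindent We have not optimized the powers of $\epsilon$, $\delta$ or the logarithm. By A1, $u$ is $C$-Lipschitz near its minimizers, so the following is immediate.
\begin{corollary}\label{cor:risk}
If A6 also holds, then $u(\theta_N)-u_*\le C\epsilon$ with probability at least $1-\delta$.
\end{corollary}

\noindent The power of the dimension is optimal.
\begin{theorem}\label{thm:low}
For every sufficiently large $d$ there is a potential on $\R^d$, satisfying A1, A2 and A4--A6 with absolute constants, whose critical points are one strict saddle and two global minimizers, and which has the following property. For every rotation-invariant initial density and every adapted schedule,
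\[
\PP\Big(u(\theta_n)-u_*\ge1\ \text{ for all }n\le d^3/\log^7d\Big)\ge1-\frac1d .
\]
\end{theorem}
\begin{proof}The potential is defined in Section \ref{sec:conf} and the proof is in Appendix \ref{app:proofs}.\end{proof}

\begin{corollary}
Let $\theta_0\sim\mathcal N(0,\mathrm{Id}/d)$, and consider all potentials satisfying A1, A2 and A4--A6 with the constants of Theorem \ref{thm:low}. The least number of iterations in which some schedule reaches excess risk below $1$ with probability $1/2$, for every such potential, is $\tilde\Theta(d^3)$.
\end{corollary}

\begin{remark}
Theorem 3.2 of \cite{DDD} applies to the envelope of each of these potentials. At fixed accuracy it needs $\mathrm{polylog}(d)$ evaluations of $\nabla u_\gamma$, with error at most $b(1+|\nabla u_\gamma|)$ and $b=\tilde\Theta(d^{-1/2})$. The proximal problem is strongly convex, so each evaluation takes $O(b^{-2})$ subgradients. Smoothing is therefore faster in the worst case by a factor $\tilde\Theta(d^2)$, even when its inner iterations are counted.
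\end{remark}

\noindent Finally we consider constant parameters, as in \cite{JLMS}. Write $x=(t,y)\in\R\times\R^{d-1}$ and let $\mathcal S=\{|t|\le3,\ |y|\ge2600\}$. The law $\mathcal N(0,3000^2\,\mathrm{Id}/d)$ satisfies A3 and gives $\mathcal S$ probability $1-e^{-\Omega(d)}$.

\begin{theorem}\label{thm:exp}
There are absolute constants $c_0,\bar\lambda>0$ and, for every sufficiently large $d$, a potential satisfying A1, A2 and A4--A6 with absolute constants, for which the following holds. Let $\theta_0$ have a density, let $\lambda_n\equiv\lambda\le\bar\lambda$, and let $\beta_n\equiv\beta$ be arbitrary. Conditionally on $\theta_0\in\mathcal S$, with probability at least $1-e^{-c_0d}$,
\[
u(\theta_n)-u_*\ge c_0\qquad\text{for all }n\le e^{c_0d}.
\]
For $\lambda>\bar\lambda$ the same is true with $\max\{u(\theta_n),u(\theta_{n+1})\}$ in place of $u(\theta_n)$.
\end{theorem}
\begin{proof}The potential is defined in Section \ref{sec:ripple} and the proof is in Appendix \ref{app:proofs}.\end{proof}

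\subsection{Overview of proof techniques}
Picture a saddle on the floor of a sharp valley. At distance $z$ from the floor, semi-convexity lets the force along the valley differ from its value on the floor by about $\sqrt z$. This suggests the exponent $3$.
\begin{itemize}
\item A Gaussian displacement of length $\eta$ has a component of size $\eta/\sqrt d$ in the unstable direction. While the iterate falls back to the floor, the walls can erase a component of size $\eta^{3/2}$. So $\eta$ must be at most of order $1/d$, and what survives is of order $d^{-3/2}$.
\item With stepsize $\lambda$ the iterates oscillate at distance $\lambda$ from the floor and feel a spurious force of size $\sqrt\lambda$. The surviving component overcomes this force only if $\lambda$ is at most of order $d^{-3}$.
\end{itemize}
For Theorem \ref{thm:up} no valley floor is given. We prove the $\eta^{3/2}$ estimate by following the distance from the subgradient flow to two test points supplied by the proximal map (Lemma \ref{lem:kick}). We then show that the surviving component grows, with no need for a spectral gap (Proposition \ref{prop:escape}).

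For Theorem \ref{thm:low} we need a single Lyapunov function that works for all stepsizes and temperatures. We make the level sets of the potential confocal ellipses. Each gradient line is then tangent to a confocal hyperbola, so a step of any length stays between its two branches. Gaussian noise is also very unlikely to cross these hyperbolas in high dimension. Progress is possible only in a tube of radius $\tilde O(d^{-3})$ around the floor, where each step gains a factor $1+\tilde O(d^{-3})$.

For Theorem \ref{thm:exp} we put ripples on the walls at every scale. With constant parameters the iterates keep a distance of order $\lambda+d/\beta$ from the floor. The ripple at that scale is a barrier whose height is at least of order $d$ times the temperature.

\section{Examples}
\subsection{Valleys}
Write $x=(t,y)\in\R\times\R^{d-1}$. We call $u(t,y)=U(t,|y|)$ a \emph{valley} if
\begin{enumerate}
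\item[(i)] $U(t,z)-z$ is non-decreasing in $z\ge0$;
\item[(ii)] $U(\cdot,0)$ is even, equals $\cos t-1$ on $[-4,4]$, and has slope at least $1/2$ on $[4,\infty)$.
\end{enumerate}
\begin{lemma}\label{lem:valley}
Let $u$ be a $K$-semi-convex valley, with $K\ge1$ and $\gamma=1/(2K)$. Its critical points are a strict saddle at $0$ and the minimizers $(\pm\pi,0)$. Moreover $u_*=-2$, $u\ge\cos t-1+|y|$, and A5 and A6 hold with constants that depend only on $K$.
\end{lemma}
\begin{proof}See Appendix \ref{app:aux}.\end{proof}

\subsection{A valley with confocal level sets}\label{sec:conf}
For large $d$, set
\[
\kappa=4\sqrt{\frac{\log d}{d}},\quad\alpha=\frac1{8\log d},\quad c=\frac{64\kappa^2}{\alpha},\quad r_*=2c^2,\quad s_*=300\kappa^2c^2,\quad F(w)=2w^{1+\alpha}.
\]
Thus $s_*=O(d^{-3}\log^5d)$. Given $x=(t,y)$, put $r=|y|+r_*$ and $D_\pm=\sqrt{(t\pm c)^2+r^2}$. The elliptic coordinates
\[
A=\frac{D_++D_-}2,\qquad\nu=\frac{D_+-D_-}{2c},\qquad w=\sqrt{A^2-c^2}
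\]
satisfy $t=\nu A$, $r=w\sqrt{1-\nu^2}$ and $A\ge|x|$. Let $\mathcal C=\{|\nu|<\kappa\}$. For $\tilde x\in\mathcal C$, with coordinates marked by tildes, put $\tilde k=1-\tilde\nu^2c^2/\tilde A^2$ and
\[
L_{\tilde x}(x)=F(\tilde w)+\frac{F'(\tilde w)}{\tilde k}\Big[\frac{\tilde\nu\tilde w}{\tilde A}(t-\tilde t)+\sqrt{1-\tilde\nu^2}\,(r-\tilde r)\Big].
\]
This is the tangent plane of $F(w)$ in the variables $(t,r)$. Let $u_1(x)=\sup_{\tilde x\in\mathcal C}\{L_{\tilde x}(x)-2(t-\tilde t)^2\}$. The potential of Theorem \ref{thm:low} is
\begin{equation}\label{eq:conf}
u(x)=\max\big\{\cos t-1+|y|,\ u_1(x)-F(r_*)-s_*\big\}+3(A-5)_+^2 .
\end{equation}
Lemma \ref{lem:conf} verifies the assumptions.

\subsection{A valley with ripples at every scale}\label{sec:ripple}
Let $\psi(t)=t^2(1+\cos(20\log|t|))$ for $0<|t|\le e^{-\pi/20}$, and $\psi(t)=0$ otherwise. Then $\psi$ is $C^1$, $0\le\psi\le2t^2$, $|\psi'|\le24$, and $\psi'$ is $464$-Lipschitz. The potential of Theorem \ref{thm:exp} is
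\begin{equation}\label{eq:ripple}
u(x)=\cos t-1+\tfrac12(|t|-4)_+^2+|y|+\tfrac12|y|^2+\big(|y|-\psi(t)\big)_++\big(30|t|+|y|-120\big)_+ .
\end{equation}
It is a $465$-semi-convex valley. It differs from $|x|^2/2$ by a function with an absolute Lipschitz constant, so A1 and A2 hold with absolute constants. The last term steers iterates from $\mathcal S$ towards the saddle.

\subsection{Robust regression with the SCAD penalty}
Let $p$ be the SCAD penalty \cite{FanLi}, and consider $u(x)=|Y-Xx|_1+\sum_ip(x_i)+\mu_0|x|^2$ for data $(X,Y)$ and $\mu_0>0$. This semi-algebraic potential satisfies A1, A2 and A4, and its proximal map has no closed form in general. By \cite[Theorem 4.2]{DDD}, almost every linear perturbation of a semi-convex semi-algebraic function satisfies A5. Theorem \ref{thm:up} then applies, with constants that depend on the instance.

\section{Conclusion and discussion}
Semi-convexity is enough for the Langevin algorithm to escape non-smooth strict saddles in polynomial time, provided that its parameters vary. It does not recover the performance known for smooth potentials. The worst-case cost is cubic in the dimension for the best schedule and exponential for constant parameters.

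The optimal dependence on the accuracy remains open. Our lower bounds use isotropic noise that is independent from step to step, and they leave open what momentum, preconditioning or correlated noise can achieve.

\appendix
\section{Auxiliary Processes}\label{app:flow}
Appendices \ref{app:flow}--\ref{app:escape} prepare the proof of Theorem \ref{thm:up}. Their notation is independent of the examples. Replacing $u$ by $\gamma u$ and $\lambda_n$ by $\lambda_n/\gamma$, with the same $\sigma_n$, leaves the iterates unchanged. It alters $\epsilon$ and the constants only by fixed factors. We therefore assume $\gamma=1$ and $K\le1/2$, and write $\phi=u_\gamma$. Then $\nabla\phi$ is $1$-Lipschitz.

\subsection{The subgradient flow}
We use the following classical facts \cite{Brezis,AGS}. For each $x$, the inclusion $\dot X_t\in-\partial u(X_t)$, $X_0=x$, has a unique locally Lipschitz solution $X_t=\Phi_t(x)$. Its right derivative is $-q_t$, where $q_t$ is the element of least norm in $\partial u(X_t)$. The function $e^{-Kt}|q_t|$ is non-increasing, $\frac d{dt}u(X_t)=-|q_t|^2$ for almost every $t$, and $\Phi_t$ is $e^{Kt}$-Lipschitz. The next lemma is a form of the regularizing effect in \cite{Brezis}.

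\begin{lemma}\label{lem:flow}
If $\bar q\in\partial u(\bar x)$ and $0<t\le2$, then $|X_t-\bar x|+t|q_t|\le C(|X_0-\bar x|+t|\bar q|)$. In particular, $|X_t-X_0|+t|q_t|\le C|\nabla\phi(X_0)|$.
\end{lemma}
\begin{proof}
Let $D=|X_0-\bar x|+t|\bar q|$. By \eqref{eq:mono}, $\frac d{d\tau}|X_\tau-\bar x|\le K|X_\tau-\bar x|+|\bar q|$, so $|X_\tau-\bar x|\le eD$ on $[0,t]$. By \eqref{eq:sub},
\[
\tfrac12\tfrac d{d\tau}|X_\tau-\bar x|^2\le u(\bar x)-u(X_\tau)+\tfrac K2|X_\tau-\bar x|^2,
\]
so $\int_0^t(u(X_\tau)-u(\bar x))\,d\tau\le CD^2$. Inequality \eqref{eq:sub} at $\bar x$ gives $t(u(\bar x)-u(X_t))\le CD^2$. Adding these bounds,
\[
\int_0^t\tau|q_\tau|^2d\tau=\int_0^t\big(u(X_\tau)-u(X_t)\big)d\tau\le CD^2 .
\]
Since $|q_\tau|\ge|q_t|/e$, the first claim follows. For the second, take $(\bar x,\bar q)=(P(X_0),\nabla\phi(X_0))$.
\end{proof}

\subsection{The pulsed schedule}
Let $C_0$ be a sufficiently large constant. No constant $C$ below depends on $C_0$.

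\begin{table}[ht]
\caption{Parameters of the pulsed schedule.}\label{tab:par}
\centering
\begin{tabular}{lll}
\toprule
$\ell=C_0\log(d/(\delta\epsilon))$ & $T=\lceil\ell/\sqrt\epsilon\,\rceil$ & $r=1/(\ell T)$\\[3pt]
$\eta=\delta^2r^2/(\ell d)$ & $\sigma=\eta/\sqrt{\ell d}$ & $s=\delta\sigma$\\[3pt]
$g=\sqrt{rs}/T$ & $I=\lceil T/(\delta r^2)\rceil$ & $\Nc=\lceil I/(\delta^2g^4)\rceil$\\[3pt]
$\lc=\delta g^2/I$ & $\lf=1/\lceil T^2/(\delta rs)^2\rceil$ & \\
\bottomrule
\end{tabular}
\end{table}

\noindent There are $I$ rounds. Stage (a) has stepsize $\lc$, and its number of steps is uniform on $\{0,\dots,\Nc-1\}$, independently in each round. Stages (b), (c) and (d) have stepsize $\lf$ and consist of $1/\lf$, $1$ and $T/\lf$ steps. The pulse has $\sigma_n=\sigma$. All other steps are \emph{cold}, meaning that $\sigma_n=\lambda_n/\sqrt d$. For large $C_0$,
\begin{equation}\label{eq:par}
\eta^{3/2}=rs\ge e^{-\ell/16},\qquad\eta\le Tg=\sqrt{rs}\le r^{3/2},\qquad rs\le g\le\min\{\sqrt\eta,\epsilon/2\},\qquad I\eta^2\le1 .
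\end{equation}

\section{Preliminary Estimates}
The descent inequality in the next lemma is the argument of \cite{DD19}.
\begin{lemma}\label{lem:prelim}
For every realization of the pulsed schedule, $\sup_n\E|\theta_n|^2\le C$ and
\begin{equation}\label{eq:descent}
\E\phi(\theta_{n+1})\le\E\phi(\theta_n)-\tfrac12\lambda_n\E|\nabla\phi(\theta_n)|^2+C\lambda_n^2+\tfrac12d\sigma_n^2 .
\end{equation}
If the $j$ steps after $\theta_n$ are cold with stepsize $\lf$, and $j\lf\le1$, then
\begin{equation}\label{eq:euler}
\E|\theta_{n+j}-\Phi_{j\lf}(\theta_n)|^2\le C\lf .
\end{equation}
\end{lemma}
\begin{proof}
All stepsizes are at most $\min\{1,\mu/(4L^2)\}$ for large $C_0$. So A1 and \eqref{eq:diss} give
\[
\E|\theta_{n+1}|^2\le(1-\mu\lambda_n/2)\E|\theta_n|^2+C\lambda_n+d\sigma_n^2 .
\]
For cold steps $d\sigma_n^2=\lambda_n^2$, and the pulses contribute at most $I\eta^2\le1$ in total. This proves the moment bound.

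Inequality \eqref{eq:mono} at $x$ and $P(x)$ gives $\langle h(x),\nabla\phi(x)\rangle\ge\frac12|\nabla\phi(x)|^2$. Since $\nabla\phi$ is $1$-Lipschitz, \eqref{eq:descent} follows.

For \eqref{eq:euler}, relabel so that $n=0$ and write $\lambda=\lf$. A cold step is $\theta_{i+1}=\theta_i-\lambda G_i$, where $G_i$ has conditional mean $h(\theta_i)$ and $\E|G_i|^2\le C$. The flow $X_t=\Phi_t(\theta_0)$ has speed at most $V=2|h(\theta_0)|$ on $[0,1]$. Let $\Delta_i=\theta_i-X_{i\lambda}$, so that $\Delta_{i+1}=\Delta_i-\int_{i\lambda}^{(i+1)\lambda}(G_i-q_t)\,dt$. For $t$ in this interval, \eqref{eq:mono} gives
\[
-\langle\Delta_i,h(\theta_i)-q_t\rangle\le K|\theta_i-X_t|^2+\lambda V|h(\theta_i)-q_t|\le|\Delta_i|^2+C\lambda\big(V^2+|h(\theta_i)|^2\big).
\]
Hence $\E|\Delta_{i+1}|^2\le(1+2\lambda)\E|\Delta_i|^2+C\lambda^2$, and iteration proves the claim.
\end{proof}

\section{Escape Estimates}\label{app:escape}
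This appendix is deterministic. Fix $\bar q\in\partial u(\bar x)$ with $|\bar q|\le g$, and translate so that $\bar x=0$. By \eqref{eq:minty}, $\nabla\phi(\bar q)=\bar q$, so A5 applies on $B(\bar q,\epsilon_0)$. Let $H=\nabla^2\phi(\bar q)$. Suppose that its least eigenvalue is $-\alpha\le-\sqrt\epsilon/2$, with unit eigenvector $v$. Put
\begin{equation}\label{eq:ab}
a=\frac{\alpha}{1+\alpha}\in\Big[\frac{\sqrt\epsilon}4,\frac12\Big],\qquad\tau=\sqrt\eta,\qquad b=\Big(\tau+\frac1a\Big)\langle v,\bar q\rangle .
\end{equation}
If $q\in\partial u(x)$ and $\zeta=x+q-\bar q$ has norm at most $\epsilon_0$, then \eqref{eq:minty} and Taylor's formula give
\begin{equation}\label{eq:taylor}
q=\bar q+H\zeta+O(|\zeta|^2),\qquad x=(\mathrm{Id}-H)\zeta+O(|\zeta|^2).
\end{equation}
For two such pairs, \eqref{eq:mono} improves to
\begin{equation}\label{eq:local}
\langle q-q',x-x'\rangle\ge-\big(a+\rho\max\{|\zeta|,|\zeta'|\}\big)|x-x'|^2 .
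\end{equation}
Indeed, $q-q'=\bar H(\zeta-\zeta')$ and $x-x'=(\mathrm{Id}-\bar H)(\zeta-\zeta')$, where $\bar H$ is an average of Hessians. With $\varrho=\rho\max\{|\zeta|,|\zeta'|\}$, each eigenvalue $\omega$ of $\bar H$ lies in $[-\alpha-\varrho,1]$. Therefore $\omega(1-\omega)\ge-(a+\varrho)(1-\omega)^2$.

\begin{lemma}\label{lem:kick}
If $|X_0|\le2\eta$, the flow satisfies $|\langle v,X_\tau-X_0+\tau\bar q\rangle|\le C\ell\eta^{3/2}$.
\end{lemma}
\begin{proof}
Since $|\bar q|\le\tau$, Lemma \ref{lem:flow} gives $|X_t|\le C\eta$ and $|q_t|\le C\eta/t$ for $0<t\le\tau$. Let $z_\pm=\bar q\pm\tau v/(1+\alpha)$, $x_\pm=P(z_\pm)$ and $q_\pm=\nabla\phi(z_\pm)$. By \eqref{eq:taylor},
\[
x_\pm=\pm\tau v+O(\eta),\qquad q_\pm=\bar q-ax_\pm+O(\eta).
\]
In particular $|X_t-x_\pm|^2\le C\eta$. The vectors $\zeta$ of the pairs $(X_t,q_t)$ and $(x_\pm,q_\pm)$ have norm at most $C\eta/t$. We apply \eqref{eq:local} when this bound is at most $\epsilon_0$, and \eqref{eq:mono} otherwise. In both cases,
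\begin{align*}
\tfrac12\tfrac d{dt}|X_t-x_\pm|^2&\le\big\langle-q_\pm+a(X_t-x_\pm),\,X_t-x_\pm\big\rangle+C\eta\min\{1,\eta/t\}\\
&\le\pm\tau\langle v,\bar q\rangle+C\eta^{3/2}+C\eta\min\{1,\eta/t\}.
\end{align*}
Integrate over $[0,\tau]$. The left side becomes $\mp\tau\langle v,X_\tau-X_0\rangle+O(\eta^2)$. Hence
\[
\mp\tau\langle v,X_\tau-X_0+\tau\bar q\rangle\le C\eta^2\log(1/\eta).
\]
Divide by $\tau$, and note that $\log(1/\eta)\le\ell$ by \eqref{eq:par}.
\end{proof}

\begin{proposition}\label{prop:escape}
Let $x_0,\dots,x_T\in\R^d$ and $e_k=|x_k-\Phi_1(x_{k-1})|$. Suppose that
\[
|x_0|\le2\eta,\qquad|\langle v,x_0\rangle-b|\ge s,\qquad\sum_{k=1}^Te_k\le rs .
\]
Then $\max_{k\le T}|x_k|>r$.
\end{proposition}
\begin{proof}
Suppose instead that $|x_k|\le r$ for all $k$. Define $X_t=\Phi_t(x_0)$ on $[0,1)$, and $X_t=\Phi_{t-k+1}(x_{k-1})$ on $[k,k+1)$ for $1\le k\le T$. This path follows the flow, apart from jumps of total size at most $2rs$ at integer times. Let $-q_t$ be its right derivative and put
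\[
\zeta_t=X_t+q_t-\bar q,\qquad M=g+\sup_{t\le T}e^{-at/4}|X_t| .
\]
Since $|x_k-X_k|\le rs\le g$, Lemma \ref{lem:flow} and \eqref{eq:par} give
\begin{align}
|X_t|\le C\sqrt{rs},\quad|\zeta_t|&\le C(g+\eta/t)&&\text{for }0<t\le1,\label{eq:early}\\
|X_t|+|\zeta_t|&\le C\min\{r,Me^{at/4}\}&&\text{for }1\le t\le T.\label{eq:late}
\end{align}
In particular, \eqref{eq:taylor} applies on $[\tau,T]$.

\emph{Step 1: $M^2\le Crs$.} Let $\Pi$ be the spectral projection of $H$ onto the eigenvalues $\omega$ with $-\omega\ge\frac a4(1-\omega)$, and let $\Pi^\perp=\mathrm{Id}-\Pi$. Since $\mathrm{Id}-H\succeq0$, \eqref{eq:taylor} yields
\begin{align*}
-\langle q_t,\Pi X_t\rangle&\ge\tfrac a4|\Pi X_t|^2-g|X_t|-C|\zeta_t|^3,\\
-\langle q_t,\Pi^\perp X_t\rangle&\le\tfrac a4|\Pi^\perp X_t|^2+g|X_t|+C|\zeta_t|^3 .
\end{align*}
By \eqref{eq:late}, on any subinterval of $[1,T]$ the quantity $e^{-at/2}|\Pi X_t|^2$ decreases, and $e^{-at/2}|\Pi^\perp X_t|^2$ increases, by at most
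\[
\mathcal E=CT(gM+rM^2)=C\big(\sqrt{rs}\,M+M^2/\ell\big).
\]
This includes the jumps, which contribute at most $4Mrs$. Compare the first quantity with its value at $T$ and the second with its value at $1$. For $t\in[1,T]$ we get
\[
e^{-at/2}|X_t|^2\le e^{-aT/2}|X_T|^2+|X_1|^2+2\mathcal E\le Crs+2\mathcal E,
\]
where we used $aT\ge\ell/4$ and \eqref{eq:par}. Together with \eqref{eq:early}, this gives $M^2\le C(rs+\sqrt{rs}\,M+M^2/\ell)$. The claim follows for large $C_0$.

\emph{Step 2: growth in the direction $v$.} Let $\chi_t=\langle v,X_t-\bar q/a\rangle$. By \eqref{eq:taylor}, $\dot\chi_t=a\chi_t+O(|\zeta_t|^2)$ on $[\tau,T]$ between jumps. By Lemma \ref{lem:kick}, $\chi_\tau=\langle v,x_0\rangle-b+O(\ell rs)$. By \eqref{eq:early}, \eqref{eq:late} and Step 1,
\[
\int_\tau^Te^{-at}|\zeta_t|^2dt\le C\big(g^2+\eta^2/\tau+M^2/a\big)\le CTrs .
\]
Including the jumps, we obtain $e^{-a(T-\tau)}|\chi_T|\ge s-CTrs=s(1-C/\ell)\ge s/2$. Since $aT\ge\ell/4$ and $s\ge e^{-\ell/16}$, this gives $|\chi_T|>1$. On the other hand $|\chi_T|\le Cr+g/a\le1$, which is a contradiction.
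\end{proof}

\section{Trapping Estimates}
We now use the notation of Section \ref{sec:conf}, and $d$ is large. Since $r_*\ge d^{-2}$, we have $F'\ge2e^{-1/4}>3/2$ on $[r_*,\infty)$.

\begin{lemma}\label{lem:conf}
We have $u_1=F(w)$ on $\mathcal C$. The potential \eqref{eq:conf} is a $4$-semi-convex valley, and it satisfies A1 and A2 with absolute constants.
\end{lemma}
\begin{proof}
\emph{Tangent planes.} Fix $\tilde x\in\mathcal C$ and any $x$, and write $k=\tilde k\in[1-\kappa^2,1]$ and $\omega=w/\tilde w$. Then $L_{\tilde x}(x)=F(\tilde w)+\tilde wF'(\tilde w)(\Lambda-1)/k$, where, by Cauchy--Schwarz,
\[
\Lambda=\tilde\nu\nu\frac A{\tilde A}+\sqrt{1-\tilde\nu^2}\sqrt{1-\nu^2}\,\omega\le\sqrt{1-k+k\omega^2}.
\]
The squares of $\sqrt{1-k+k\omega^2}$ and $1-k+k\omega$ differ by $k(1-k)(\omega-1)^2$. The sum of these two numbers is at least $\sqrt{1-k}\,(1+\omega)$. This gives the first inequality below, and Taylor's formula gives the second:
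\[
\frac{\Lambda-1}k\le\omega-1+\kappa\frac{(\omega-1)^2}{1+\omega},\qquad\frac{F(w)-F(\tilde w)}{\tilde wF'(\tilde w)}=\frac{\omega^{1+\alpha}-1}{1+\alpha}\ge\omega-1+\frac\alpha2\frac{(\omega-1)^2}{1+\omega}.
\]
As $2\kappa\le\alpha$, we obtain $u_1\le F(w)$ everywhere. Taking $\tilde x=x$ gives equality on $\mathcal C$.

\emph{The axis.} We claim that the first entry of the maximum in \eqref{eq:conf} is the larger one when $y=0$. Write $\tilde F'=F'(\tilde w)$. Using $\tilde r\ge r_*$ and $\tilde r\ge(1-\kappa^2)\tilde w$, we have
\[
L_{\tilde x}(t,0)\le F(\tilde w)-\tilde F'\cdot(\tilde w-r_*)+2\kappa^2\tilde w\tilde F'+\frac{2\kappa\tilde w\tilde F'}{\tilde A}|t-\tilde t| .
\]
Since $F''$ is decreasing, the first two terms sum to at most $F(r_*)-\frac\alpha2\tilde w\tilde F'(1-r_*/\tilde w)^2$. Also $1-\cos t\le(t-\tilde t)^2+\min\{\tilde t^2,2\}$. By Young's inequality, $L_{\tilde x}(t,0)-2(t-\tilde t)^2-F(r_*)-(\cos t-1)$ is at most
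\begin{equation}\label{eq:excess}
2\kappa^2\tilde w\tilde F'+\frac{\kappa^2(\tilde w\tilde F')^2}{\tilde A^2}+\min\{\tilde t^2,2\}-\frac\alpha2\tilde w\tilde F'\Big(1-\frac{r_*}{\tilde w}\Big)^2 .
\end{equation}
If $\tilde w\le2r_*=4c^2$, then $\tilde F'\le4$ and \eqref{eq:excess} is at most $(32+256+2)\kappa^2c^2<s_*$. If $\tilde w\ge2r_*$, we use $\tilde w\tilde F'/\tilde A^2\le4/c$ and $\min\{\tilde t^2,2\}\le\kappa^2c^2+2\kappa\tilde w$. Then \eqref{eq:excess} is at most
\[
\kappa^2c^2+\tilde w\tilde F'\big(4\kappa+\tfrac\alpha{16}-\tfrac\alpha8\big)<s_* .
\]
This proves the claim.

\emph{The assumptions.} Each function in the maximum and the supremum is $4$-semi-convex and has slope at least $1$ in $|y|$. The term $3(A-5)_+^2$ is convex and non-decreasing in $|y|$. So $u$ is $4$-semi-convex and has property (i). On the axis, $u=\cos t-1+3(A-5)_+^2$. Property (ii) follows because $-\sin t\ge0.7$ on $[4,5.5]$ and the last term has slope at least $2$ for $t\ge5.5$.

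We have $|u(x)|\le C(1+|x|^2)$, so \eqref{eq:sub} with $x'=x+(1+|x|)q/|q|$ gives A1. Finally, the subgradients of $3(A-5)_+^2$ are $6x+O(1)$. Hence $\langle q-q',x-x'\rangle\ge2|x-x'|^2-C|x-x'|$, which gives A2.
\end{proof}

\begin{lemma}\label{lem:drift}
Let $x\in\mathcal C$ be a point with $y\ne0$ at which $u$ is differentiable. For every $\lambda>0$, the point $x^+=x-\lambda\nabla u(x)$ satisfies $|\nu(x^+)|\le e^{10s_*}|\nu(x)|$.
\end{lemma}
\begin{proof}
The coordinate $|\nu|$ is determined by $|t|=|\nu|\sqrt{c^2+r^2/(1-\nu^2)}$, and the square root increases with $|\nu|$. Write $\nu=\nu(x)$ and
\[
\varrho(z)=\sqrt{c^2+(z+r_*)^2/(1-\nu^2)},
\]
so that $|t|=|\nu|\varrho(|y|)$. It suffices to show that $|t^+|\le e^{10s_*}|\nu|\varrho(|y^+|)$.

Suppose first that the second entry of the maximum in \eqref{eq:conf} is strictly larger. Near $x$, the potential is then a function of $w$. Its gradient in $(t,r)$ is a multiple of the normal $(\nu/A,\sqrt{1-\nu^2}/w)$ to the ellipse. So, for some $p\ge0$,
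\[
t^+=\nu(A-p/A),\qquad|y^+|+r_*\ge\sqrt{1-\nu^2}\,|w-p/w| .
\]
The second relation is an equality unless the step crosses the axis. Since $A^2=c^2+w^2$, we have $(A-p/A)^2\le c^2+(w-p/w)^2$. Hence $|t^+|\le|\nu|\varrho(|y^+|)$.

Otherwise $\frac32|y|\le F(w)-F(r_*)\le|y|+s_*$, so $|y|\le2s_*\le c^2$. Then $A<5$ and $\nabla u(x)=(-\sin t,y/|y|)$. Therefore $\lambda\le|y|+|y^+|$ and
\[
|t^+|\le(1+\lambda)|t|\le e^{2s_*}(1+|y^+|)\,|\nu|\,\varrho(|y|).
\]
Because $r_*=2c^2$, we have $1\le\varrho'/\varrho\le4$ on $[0,c^2]$. Thus $\varrho(|y|)\le e^{8s_*}\varrho(0)$. By convexity of $\varrho$, also $(1+|y^+|)\varrho(0)\le\varrho(|y^+|)$. These bounds finish the proof.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $W=\exp(d\nu^2/4)$. If $\theta$ has a rotation-invariant density, then $\E W(\theta)^{4/3}\le\sqrt3$. If $|\nu(x)|\le1/2$ and $\xi$ is standard Gaussian, then for every $\sigma>0$,
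\[
\E W(x+\sigma\xi)\le W(x)+C\log d .
\]
\end{lemma}
\begin{proof}
We have $|\nu|\le|t|/|x|$. Under a rotation-invariant law, the even moments of $\sqrt d\,t/|x|$ are at most those of a standard Gaussian variable. This proves the first claim.

If $\sigma\ge A(x)$, then $\sigma\ge|x|$. The density of $x+\sigma\xi$ with respect to the law of $\sigma\xi$ then has $L^4$ norm at most $e^{3/2}$. H\"older's inequality gives $\E W(x+\sigma\xi)\le C$.

Now let $\sigma<A(x)$, and note that $A(x)\le\sqrt{c^2+2r^2}\le dr$. The operator $\mathcal D=\partial_t^2+\partial_r^2+\frac{d-2}r\partial_r$ is the Laplacian in cylindrical coordinates, so $\mathcal DD_\pm=(d-1)/D_\pm$. This and the law of cosines give
\[
\mathcal D\nu=-\frac{(d-1)\nu}{D_+D_-},\qquad(\partial_t\nu)^2+(\partial_r\nu)^2=\frac{1-\nu^2}{D_+D_-}.
\]
We have $\partial_rW\le0$, $|y|\le r$ and $D_+D_-\ge r^2$. Hence, for $y\ne0$,
\[
\Delta W\le\mathcal DW\le\frac d{2D_+D_-}\Big(1-\frac{d\nu^2}4\Big)e^{d\nu^2/4}\le\frac d{2r^2}.
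\]
Let $(B_z)_{z\ge0}$ be a Brownian motion in $\R^{d-1}$. The function $|\cdot|^{-2}$ is superharmonic and radially decreasing, so $\E|y+B_z|^{-2}\le\min\{|y|^{-2},1/((d-3)z)\}$. Brownian motion does not hit the axis at positive times, and $W$ is bounded and Lipschitz. It\^o's formula therefore gives
\[
\E W(x+\sigma\xi)-W(x)\le\frac d4\int_0^{\sigma^2}\E\big(|y+B_z|+r_*\big)^{-2}dz\le\frac d4\int_0^{d^2r^2}\min\Big\{\frac4{r^2},\frac2{d\,z}\Big\}dz\le C\log d.\qedhere
\]
\end{proof}

\section{Proofs of Section 3}\label{app:proofs}
\begin{proof}[\bf Proof of Theorem \ref{thm:up}]
We use the notation of Appendices \ref{app:flow}--\ref{app:escape}. The number of iterations is at most
\[
I\Big(\Nc+\frac{T+2}{\lf}\Big)\le\frac{CT^6}{\delta^4r^6s^2}\le Cd^3\ell^{29}\epsilon^{-8}\delta^{-10}.
\]
It suffices to bound the failure probability by $C\delta$ and then rescale $\delta$.

For the analysis, run all $I$ rounds. In the selected round, $\theta_N$ is the iterate at the end of stage (a). Let $\bar x=\Phi_1(\theta_N)$ and let $\bar q$ be the element of least norm in $\partial u(\bar x)$. Let $\sigma\xi$ be the noise of the pulse, $x_0$ the iterate just after the pulse, and $x_k$ the iterate $k/\lf$ steps later. Put $e_0=|x_0-\sigma\xi-\bar x|$ and $e_k=|x_k-\Phi_1(x_{k-1})|$. Each of the following three events fails with probability at most $C\delta$.

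\emph{(E1) $|\nabla\phi(\theta_N)|+|\bar q|+|\bar x+\bar q-\theta_N|\le g$.} Summing \eqref{eq:descent} over $\Nc$ coarse steps gives
\[
\E|\nabla\phi(\theta_N)|^2\le C/(\lc\Nc)+C\lc\le C\delta g^2 .
\]
Now apply Lemma \ref{lem:flow} and Markov's inequality.

\emph{(E2) $\sum_{k=0}^Te_k\le rs$ and $|\sigma\xi|\le\eta$.} By Lemma \ref{lem:prelim}, the sum has expectation at most $CT\sqrt{\lf}\le C\delta rs$. Also $\PP(|\xi|^2>\ell d)\le\delta$.

\emph{(E3) $\max_{1\le k\le T}|x_k-x_1|\le r/2$.} This is a version of the ``improve or localize'' principle of \cite{Jin21}. The error terms in \eqref{eq:descent}, summed over all rounds, are at most $CI(\lc^2\Nc+T\lf+\eta^2)\le C$. As the round is chosen uniformly, the sum of $\lf|\nabla\phi(\theta_n)|^2$ over its stage (d) has expectation at most $C/I$. If $\theta_n$ is an iterate between $x_{k-1}$ and $x_k$, Lemmas \ref{lem:flow} and \ref{lem:prelim} give
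\begin{equation}\label{eq:move}
\E|x_k-\theta_n|^2\le C\big(\E|\nabla\phi(\theta_n)|^2+\lf\big).
\end{equation}
The same bound holds for $\E|\nabla\phi(x_k)|^2$, because $\nabla\phi$ is Lipschitz. Averaging over $n$ and summing over $k$ gives $\sum_{k=1}^T\E|\nabla\phi(x_k)|^2\le C(1/I+T\lf)$. Using \eqref{eq:move} again with $\theta_n=x_{k-1}$, we get
\[
\E\max_{1\le k\le T}|x_k-x_1|^2\le T\sum_{k=2}^T\E|x_k-x_{k-1}|^2\le CT(1/I+T\lf)\le C\delta r^2,
\]
and Markov's inequality applies.

Suppose that (E1) holds and that $\theta_N$ is not an $\epsilon$-second-order point. Since $g\le\epsilon$, the Hessian at $\theta_N$ has an eigenvalue below $-\sqrt\epsilon$. By A5, $\nabla^2\phi(\bar x+\bar q)$ has an eigenvalue below $-\sqrt\epsilon/2$. So Appendix \ref{app:escape} applies, with $\bar x$ as the origin. The quantities $v$ and $b$ are functions of $\theta_N$ and are independent of $\xi$. Hence $|\sigma\langle v,\xi\rangle-b|\ge2s$, except with conditional probability at most $2s/\sigma=2\delta$.

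If this inequality and (E2) hold, Proposition \ref{prop:escape} gives $\max_k|x_k-\bar x|>r$. But $|x_0-\bar x|$ and $|x_1-\bar x|$ are at most $C\sqrt{rs}\le r/2$, so (E3) fails. The total failure probability is therefore at most $C\delta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:low}]
Take the potential \eqref{eq:conf}. The assumptions hold by Lemmas \ref{lem:valley} and \ref{lem:conf}. Every iterate has a density, so almost surely it lies off the axis at a point where $u$ is differentiable. Let $\tau$ be the first $n$ with $\theta_n\notin\mathcal C$. On $\{n<\tau\}$, Lemmas \ref{lem:drift} and \ref{lem:noise} and the identity $d\kappa^2/4=4\log d$ give
\[
\E[W(\theta_{n+1})\mid\mathcal F_n]\le e^{100s_*\log d}\,W(\theta_n)+C\log d ,
\]
whatever the values of $\lambda_n$ and $\beta_n$. Let $N=\lfloor d^3/\log^7d\rfloor$. Then $Ns_*\log d=O(1/\log d)$, so for large $d$,
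\[
\E W(\theta_{N\wedge\tau})\le2\big(\E W(\theta_0)+CN\log d\big)\le d^3 .
\]
Outside $\mathcal C$ we have $W\ge d^4$, so $\PP(\tau\le N)\le1/d$. Inside $\mathcal C$ we have $|t|\le\kappa(c+2r)\le1+|y|$, and hence $u\ge-|t|+|y|\ge-1=u_*+1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:exp}]
Take the potential \eqref{eq:ripple}, and recall that $u-u_*\ge|y|$. Write $\theta_n=(t_n,y_n)$, $\xi_n=(\xi_n',\xi_n'')$, $\sigma^2=2\lambda/\beta$ and $D=d/\beta$. Almost surely,
\[
t_{n+1}=t_n+\lambda b_n+\sigma\xi'_{n+1},\qquad y_{n+1}=(1-\lambda)y_n-\lambda a_n\frac{y_n}{|y_n|}+\sigma\xi''_{n+1},
\]
where $a_n\in[1,3]$ and, if $|t_n|\le4$,
\[
b_n=\sin t_n+\psi'(t_n)\mathbf 1_{\{|y_n|>\psi(t_n)\}}-30\operatorname{sgn}(t_n)\mathbf 1_{\{30|t_n|+|y_n|>120\}} .
\]

\emph{Step 1: a typical event.} If $Y\sim\mathcal N(z,\varsigma^2\mathrm{Id})$ in $\R^{d-1}$, then $|Y|\ge\frac12\max\{|z|,\varsigma\sqrt d\}$ with probability $1-e^{-\Omega(d)}$. To see this, project onto $z$ when $|z|\ge\varsigma\sqrt d$, and onto $z^\perp$ otherwise. Applied to one step, this gives $|y_{n+1}|\ge(\lambda-|y_n|)/2$, and so
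\begin{equation}\label{eq:one}
\max\{|y_n|,|y_{n+1}|\}\ge\lambda/3 .
\end{equation}
A union bound now settles the case $\lambda>\bar\lambda$.

Assume $\lambda\le\bar\lambda\le1/12800$. For $i<j$ write $\tau=\lambda(j-i)$. Apply the same Gaussian bound to $(1-\lambda)^{j-i}y_i+\sigma\sum_{i<k\le j}(1-\lambda)^{j-k}\xi_k''$, which is within $3\tau$ of $y_j$. If $\tau\le2$, then $(1-\lambda)^{j-i}\ge1/10$, and we obtain
\begin{equation}\label{eq:window}
|y_j|\ge\tfrac1{20}\max\{|y_i|,\sqrt{\tau D}\}-3\tau .
\end{equation}
For every $\tau$, the Gaussian tail bound gives
\begin{equation}\label{eq:tnoise}
\Big|\sigma\sum_{i<k\le j}\xi_k'\Big|\le10^{-5}\sqrt{\tau D}
\end{equation}
with probability $1-e^{-\Omega(d)}$. For small $c_0$, all of \eqref{eq:one}--\eqref{eq:tnoise} hold for all indices up to $e^{c_0d}+1$ with probability at least $1-e^{-c_0d}$. We work on this event and within this range of indices.

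\emph{Step 2: distance from the axis.} Since $\theta_0\in\mathcal S$, \eqref{eq:window} gives $|y_n|>120$ whenever $\lambda n\le2$. Let $\tau_*=\min\{D,1\}/12800$. If $\lambda\le\tau_*$, then \eqref{eq:window} with $\tau\in[\tau_*,2\tau_*]$ gives $|y_n|\ge\tau_*$ for all later $n$. This proves the theorem when $D\ge1$.

Let $D<1$ and $s=\max\{\lambda,\tau_*\}$. With \eqref{eq:one}, we have shown that $\max\{|y_n|,|y_{n+1}|\}\ge s/3$ for all $n$.

\emph{Step 3: the barrier.} Since $e^{\pi/5}<2$, there is $t_*>0$ with $t_*^2\in[s/20,s/10]$ and $20\log t_*\in\pi/6+2\pi\mathbb Z$. On $J=[t_*,1.1t_*]$ we have $\sin(20\log t)\ge1/2$, so $\psi'(t)\le-6t$. Also $\psi<s/3$ on $J$. Thus, when $t_n\in J$, we always have $b_n\le1.1t_*$, and we have $b_n\le-5t_*$ if $|y_n|\ge s/3$.

The right side of \eqref{eq:tnoise} is at most $t_*\sqrt\tau/100$. As $t_*\ge\sqrt{\lambda/20}$, we may choose $\bar\lambda$ so that $55\lambda\le t_*/100$. Every step from $|t_n|\le4$ then changes $t_n$ by at most $t_*/50$.

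\emph{Step 4: entrance.} While $\lambda n\le2$ and $t_*<|t_n|\le4$, the drift $b_n$ points towards $0$ and $|b_n|\ge5$. Since $|t_0|\le3$, the sequence stays in $[-4,4]$ until it enters $[-t_*,t_*]$. It cannot jump over this interval, so it enters before $\lambda n=2$. Up to that time $u(\theta_n)-u_*>120$.

\emph{Step 5: no exit.} Suppose that $j$ is the first later index with $|t_j|>1.1t_*$, say $t_j>0$. Let $i-1$ be the last index before $j$ with $t_{i-1}\le t_*$. Then $t_i\le1.02t_*$ and $t_i,\dots,t_{j-1}\in J$. By Steps 2 and 3, any two consecutive drifts in this range sum to at most $-3.9t_*$. Hence $\sum_{i\le n<j}b_n\le t_*(4-(j-i))$, and
\[
0.08\,t_*\le t_j-t_i\le t_*\big(4\lambda-\tau+\sqrt\tau/100\big)<0.01\,t_* .
\]
This is impossible. So $|t_n|\le1.1t_*$ at all later times, and then $u(\theta_n)-u_*\ge1$.
\end{proof}

\section{Auxiliary Remarks}\label{app:aux}
\begin{proof}[\bf Proof of Lemma \ref{lem:valley}]
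Let $V=U(\cdot,0)$. By (i), $u(t,y)\ge V(t)+|y|$, with equality on the axis. By (i) and \eqref{eq:sub}, every subgradient at a point off the axis has norm at least $1$. By (ii), every subgradient at $(t,0)$ with $|t|\ge3.7$ has norm at least $1/2$. This identifies the critical points and gives $u_*=-2$. Both valleys \eqref{eq:conf} and \eqref{eq:ripple} have $V(t)\ge\cos t-1$ for all $t$, and we include this requirement in (ii). The stated lower bound on $u$ follows.

For $|y|\le\gamma$, the proximal point of $V(t)+|y|$ lies on the axis, so it is also the proximal point of $u$. Therefore
\[
u_\gamma(t,y)=V_\gamma(t)+\frac{|y|^2}{2\gamma}\qquad\text{for }|y|\le\gamma .
\]
For $|t|\le4$, the proximal point of $V$ is the solution $p\in[-4,4]$ of $p-\gamma\sin p=t$. Hence
\[
V_\gamma'(t)=-\sin p,\qquad V_\gamma''(t)=-\frac{\cos p}{1-\gamma\cos p},
\]
and $V_\gamma''$ is Lipschitz on $[-4,4]$ with an absolute constant.

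Take $\epsilon_0=\gamma/4\le1/8$. If $|\nabla u_\gamma(x)|\le\epsilon_0$, then \eqref{eq:minty} shows that $P(x)=(p,0)$ with $|p|<3.7$. So $B(x,\epsilon_0)\subset\{|t|\le4,\ |y|\le\gamma\}$, which proves A5. If $x$ is an $\epsilon$-second-order point with $\epsilon\le\epsilon_0$, then $|\sin p|\le\epsilon$, and the condition on the Hessian forces $\cos p<0$. Thus $\big||p|-\pi\big|\le2\epsilon$. Since $|x-P(x)|\le\gamma\epsilon$, A6 holds with $C_*=3$.
\end{proof}

\end{document}
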